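# Sharp Regret Bounds for Multi-Armed Bandits with Clustering and History Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stochastic multi-armed bandit problem in which the learner receives historical observations and a fixed clustering of the arms. For tight clusterings, Bouneffouf et al. (2019) bounded the regret in terms of the separation between clusters. We determine the optimal leading term, with its exact constant, for nonparametric rewards in $[0,1]$ and any amount of history. It does not involve the separation. One anytime algorithm attains this term up to $O((\log T)^{3/4})$, uniformly in the history. The same algorithm has worst-case regret $O(\sqrt{\min\{K,Cm^*\}T})$, where $K$ is the number of arms, $C$ the number of clusters and $m^*$ the size of the optimal cluster. We also characterize, up to universal constants, the worst-case guarantees that are achievable without history, and we find the exact price of protection against a clustering that is not tight.

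## 1 Introduction

A bandit algorithm often starts with two kinds of information: past rewards of some arms, and a grouping of similar arms. Drug doses, for example, come with trial records and fall into dose ranges. Bouneffouf, Parthasarathy, Samulowitz and Wistuba (2019) proposed the algorithm HUCBC for this setting. Their main theorem assumes a *tight* clustering, in which every arm of the optimal cluster $i^*$ beats every arm of cluster $i$ by at least $\delta_i>0$. Up to $O(C+m^*)$, it bounds the regret by

$$
\sum_{i\ne i^*}\Big(\frac{8\log(T+H_i^c)}{\delta_i^2}-H_i^c\Big)_+ +\sum_{k\in i^*,\,k\neq k^*}\Big(\frac{8\log(T+H_k)}{\Delta_k^2}-H_k\Big)_+ . \tag{1}
$$

Here $k^*$ is the best arm, $\Delta_k$ is the gap of arm $k$, and $H_k$ and $H_i^c$ count the historical observations of arm $k$ and cluster $i$. The bound diverges as $\delta_i\to0$, and it gives equal value to all observations in a cluster. Its authors asked whether there is an instance-independent bound that depends only on $C$ and $m^*$. They also proposed a META algorithm to hedge against poor clusterings, without quantifying the cost of hedging.

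In this paper we replace (1) by a bound with an optimal leading term, answer the instance-independent question, and compute the cost of hedging. We treat the classical bandit problem only, and our results are theoretical.

## 2 Related Work

Tight clustering is also called strong dominance. Without history, Jedor et al. (2019) evaluated the lower bound of Graves and Lai (1997) for this structure with Gaussian rewards. General algorithms attain such bounds asymptotically in parametric models (Combes et al. 2017; Degenne et al. 2020). Jedor et al. observed that the minimax regret remains of order $\sqrt{KT}$, and left open whether an algorithm with that worst case can attain their lower bound. Carlsson et al. (2021) and Zhao et al. (2026) analyzed two-level Thompson sampling. Their upper bounds depend on the quality of the clustering, and the $\sqrt{T\log T}$-type bound of Carlsson et al. also diverges as the separation vanishes.

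Without clusters, history was studied by Shivaswamy and Joachims (2012). Sharp constants were obtained by Hou et al. (2026) and by Prevost et al. (2026), who also allow biased history. With neither clusters nor history, Garivier et al. (2022) achieved instance and minimax optimality together, and Lattimore (2015) characterized the achievable worst-case regrets.

Relative to these works, we provide 1) matching upper and lower bounds for clustering and history together, 2) an algorithm that attains them while having optimal worst-case order, which settles the bounded-reward form of the question of Jedor et al., 3) a worst-case bound free of the separations and of the sizes of suboptimal clusters, with a matching frontier, and 4) the exact trade-off between exploiting a clustering and guarding against it.

Several tools are borrowed. The combination of forced exploration, a test and a recovery policy follows Combes et al. (2017) and Lattimore and Szepesvári (2017). Gore and Chaporkar (2025) add divergences over clusters of known width. Our mixture inequality is that of Cover (1991), and Agrawal et al. (2021) used such mixtures for bandit indices. Salomon et al. (2013) showed that permitting polynomial regret scales down the classical lower bound. Bonuses of order $1/n$ appear in Simchi-Levi et al. (2022). Our worst-case lower bound builds on Auer et al. (2002) and Lattimore (2015).

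## 3 Problem Setting

**Classical Bandit:** There are $K\ge2$ arms, partitioned into $C$ known clusters of sizes $m_1,\dots,m_C$. We write $k\in i$ when arm $k$ lies in cluster $i$. Arm $k$ has an i.i.d. reward sequence $X_{k,1},X_{k,2},\dots$ with law $\nu_k$ on $[0,1]$ and mean $\theta_k$, independent of the other arms. The first $H_k$ rewards are given as history, where the counts $H_k\geq 0$ are arbitrary and deterministic. Each play reveals the next reward.

Let $\theta^*=\max_k\theta_k$ and $\Delta_k=\theta^*-\theta_k$, and let $n_k(T)$ count the online plays of arm $k$. The regret is $R(T)=\sum_k\Delta_kn_k(T)$.

An instance is *tight* if some cluster $i^*$ satisfies $\min_{k\in i^*}\theta_k\ge\max_{k\notin i^*}\theta_k$. It is *strictly tight* if this inequality is strict, as in (1). We put $m^*=m_{i^*}$.

An instance is *regular* if it has a unique optimal arm $k^*$ and $\theta^*<1$. Bouneffouf et al. need both conditions as well, since their rewards lie in $(0,1)$ and ties make (1) infinite. For a regular instance, tight or not, $i^*$ denotes the cluster of $k^*$, and
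$$M=\max\Big\{K,\ \max_{k\ne k^*}\frac1{\Delta_k},\ \frac1{1-\theta^*}\Big\}.$$

**Information and its Price:** For a law $F$ on $[0,1]$ and $x<1$, define
$$\mathcal K(F,x)=\max_{0\le\lambda\le1}\ \mathbb E_{X\sim F}\log\Big(1-\lambda+\lambda\frac{1-X}{1-x}\Big).$$

**Fact 1** (Honda and Takemura 2010; see also Garivier et al. 2022). *For $0<x<1$, $\mathcal K(F,x)$ is the infimum of $\mathrm{KL}(F,G)$ over laws $G$ on $[0,1]$ with mean greater than $x$.*

For $k\ne k^*$ in a regular instance, put
$$D_k=\mathcal K(\nu_k,\theta^*),\qquad \rho_k=\Delta_k/D_k,\qquad h_k=H_kD_k .$$
Thus $\rho_k$ is the regret paid per unit of information from arm $k$, and $h_k$ is the information in its history. Pinsker's inequality gives $D_k\ge2\Delta_k^2$. For $i\neq i^*$, $\beta\in[0,1]$ and $L>0$, define
$$\rho_i^c=\min_{k\in i}\rho_k,\qquad r_i(L)=\Big(L-\sum_{k\in i}\max\{h_k,\beta L\}\Big)_+,$$
$$V_\beta(L)=\sum_{k\in i^*,\,k\ne k^*}\rho_k(L-h_k)_+ +\sum_{i\ne i^*}\Big[\rho_i^c\,r_i(L)+\sum_{k\in i}\rho_k(\beta L-h_k)_+\Big]. \tag{2}$$

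The parameter $\beta$ measures distrust of the clustering. The ratio $r_i(L)/L$ is nondecreasing, so $r_i$ is nondecreasing. The function $V_\beta$ is $3M^2$-Lipschitz for every history.

We write $\mathrm{kl}$ for the Bernoulli divergence. It satisfies $\mathrm{kl}(p,q)\ge2(p-q)^2$ and $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$. Our lower bounds use the following inequality, with the history regarded as forced plays.

**Fact 2** (Kaufmann et al. 2016; Garivier et al. 2019). *Let $\tau$ be a bounded stopping time and let $Y\in[0,1]$ be determined by the play up to $\tau$. For any two instances $\nu,\nu'$,*
$$\mathrm{kl}(\mathbb E_\nu Y,\mathbb E_{\nu'}Y)\le\sum_k\big(H_k+\mathbb E_\nu n_k(\tau)\big)\,\mathrm{KL}(\nu_k,\nu_k').$$

## 4 CERT for Instance-Dependent Regret

CERT plays the empirically best arm whenever the data certify it. Otherwise it gathers the missing evidence at the lowest estimated price. If this exhausts a budget $B(t)$, it defers to an anytime fallback policy $\pi$.

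Let $\ell(t)=\log(t+2)+2\log\log(t+2)$. Then $\ell(t)\ge1$ and $\sum_{t\ge1}e^{-\ell(t)}<3/2$. At the start of round $t$, write $\ell=\ell(t)$. Let $N_k$, $\hat\nu_k$ and $\hat\theta_k$ be the number, empirical law and empirical mean of all observations of arm $k$, including history. Once all $N_k$ are positive, let $a$ maximize $\hat\theta_k$ and put
$$x=\hat\theta_a-\sqrt{\frac{\ell+\log K}{N_a}},\qquad \hat D_k=\mathcal K(\hat\nu_k,x),\qquad \Lambda_k=N_k\hat D_k-\log(N_k+1).$$

> **Algorithm 1: CERT$(\beta,B,\pi)$**
>
> In round $t$, let $p$ be the number of earlier probes. The first applicable rule issues a request.
>
> **R1.** If $\min_kN_k<\ell^{3/4}+\sqrt p$, request a least observed arm.
>
> **R2.** If $N_a<\ell^{3/2}$, request $a$.
>
> **R3.** If $\Lambda_k<\ell$ for an arm $k\ne a$ in the cluster of $a$, or $\Lambda_k<\beta\ell$ for an arm $k$ outside it, request such an arm.
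>
> **R4.** If $\sum_{k\in i}\Lambda_k<\ell$ for a cluster $i$ not containing $a$, pick such a cluster and request its arm with the smallest $\hat\rho_k=(x-\hat\theta_k)/\hat D_k$.
>
> If there is no request, play $a$ (a *certified* round). If there is a request and $p<B(t)$, play the requested arm (a *probe*). Otherwise let $\pi$ play (a *fallback* round).

The policy $\pi$ sees only the history and its own rounds. When R4 is reached, $\Lambda_k\ge0$ for all $k\neq a$, so $\hat D_k>0$. Throughout, $B$ is nondecreasing and $B(t)\ge\ell(t)^3$.

**Regret Analysis:** Our main bound holds at every horizon, with a remainder that does not depend on the history or the separations.

**Theorem 1 (Tight Clustering).** *For every tight instance, every history, every $\beta\in[0,1]$ and every $T\ge2$, CERT satisfies the following.*

*(a) If the instance is regular, then*
$$\mathbb E R(T)\le V_\beta(\log T)+c(M)(\log T)^{3/4},$$
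*where $c(M)$ depends only on $M$. If also $B(t)\ge\sqrt t$ for all $t$, then $c(M)$ can be taken polynomial in $M$.*

*(b) $\mathbb ER(T)\le\mathbb ER^\pi(T)+B(T)+6$, where $R^\pi$ is the regret of $\pi$ run alone.*

**Intuition behind Theorem 1:** Take $\beta=0$. A suboptimal cluster can become optimal only if all its arms rise above $\theta^*$. Evidence against its arms therefore adds up, and a total of $\log T$ suffices. The history supplies $\sum_{k\in i}h_k$, and the rest is gathered at price $\rho_i^c$. By Pinsker's inequality, cluster $i$ contributes at most
$$\frac{\big(\log T-2\sum_{k\in i}H_k\Delta_k^2\big)_+}{2\max_{k\in i}\Delta_k}.$$
Since $\delta_i\le\Delta_k\le1$, this is at most $1/16$ of the corresponding term of (1). The same holds for the arms of $i^*$. With the gaps bounded below, our bound stays finite as $\delta_i\to0$. Finally, taking $\pi$ to be HUCBC and $B=\ell^3$ retains (1) up to an instance-independent $O(\log^3T)$.

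*Proof.* Step 1 shows that certified rounds cost $O(1)$, and it is the only step that uses tightness. Step 2 controls all estimation errors by one random variable. Step 3 counts the probes and fallback rounds. Step 4 bounds the cost of the probes by $V_\beta$.

**Step 1:** Put $z_{k,s}=(1-X_{k,s})/(1-\theta_k)$, or $z_{k,s}=1$ if $\theta_k=1$. Define
$$W_k=\int_0^1\prod_{s\le N_k}(1-\lambda+\lambda z_{k,s})\,d\lambda .$$
The product of the $W_k$ over any fixed set of arms has mean one in every round. Indeed, the factors are initially independent with mean one, and each play updates at most one factor by a martingale step.

For $N_k=n$, the integrand is a nonnegative combination of the functions $\lambda^j(1-\lambda)^{n-j}$. Each of these has maximum at most $\binom nj^{-1}$ and integral $\binom nj^{-1}/(n+1)$. So the integral is at least $1/(n+1)$ times the maximum of the integrand. Consequently,
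$$x\le\theta_k\quad\Longrightarrow\quad e^{\Lambda_k}\le W_k. \tag{3}$$

In round $t$, each $N_k$ takes at most $t$ values. By Hoeffding's inequality, the probability that $x$ is defined and exceeds $\theta_a$ is at most $Kt\,e^{-2(\ell+\log K)}\le e^{-\ell}$.

Fix an optimal arm $k^*\in i^*$. Suppose that a suboptimal arm $a$ is certified and that $x\le\theta_a$.

- If $a\in i^*$, then R3 and (3) give $W_{k^*}\ge e^\ell$.
- If $a\notin i^*$, then tightness gives $x\le\theta_k$ for all $k\in i^*$. So R4 and (3) give $\prod_{k\in i^*}W_k\ge e^\ell$.

By Markov's inequality, certified rounds have expected regret at most $3\sum_te^{-\ell(t)}<5$. There are at most $B(T)+1$ probes. The fallback rounds form an initial segment, of length at most $T$, of a run of $\pi$ with fresh rewards. Since regret is nondecreasing along a run, (b) follows.

**Step 2:** Now let the instance be regular. We write $U\lesssim U'$ if $U\le M^cU'$ for a universal constant $c$. Since $M\ge2$, this absorbs numerical constants. Note that $D_k\geq 2/M^2$ and $\rho_k\le M$.

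Let $d$ be the supremum distance between the distribution functions of two laws $F,G$. For $x,x'\le1-1/(2M)$, we claim that
$$|\mathcal K(F,x)-\mathcal K(G,x')|\le d\log(4M^2/d)+2M|x-x'|\lesssim d^{5/6}+|x-x'|. \tag{4}$$
Changing $x$ to $x'$ changes the argument of the logarithm by a factor of at most $1+2M|x-x'|$. It thus suffices to treat $x=x'$ and $d>0$.

Replace the maximizer $\lambda$ for $F$ by $(1-d)\lambda$. The objective is concave and vanishes at zero, so this loses at most $d\,\mathcal K(F,x)\le d\log(2M)$. The new integrand is monotone in $X$, with values in $[\log d,\log(2M)]$. Its expectations under $F$ and $G$ therefore differ by at most $d\log(2M/d)$. Exchanging $F$ and $G$ completes the proof of (4).

Let $Z$ be the least number $z\ge1$ such that, for all $k$ and $n\geq 1$, the empirical law of $X_{k,1},\dots,X_{k,n}$ is within distance $zn^{-2/5}$ of $\nu_k$. The error of the empirical mean obeys the same bound. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990), the distance exceeds $u$ with probability at most $2e^{-2nu^2}$. For $z\ge1$, it follows that
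$$\Pr[Z>z]\le2K\sum_{n\geq1}e^{-2z^2n^{1/5}}\lesssim e^{-z^2},\qquad\text{and so}\qquad \mathbb EZ^5\lesssim1. \tag{5}$$

Take $\varepsilon=M^{-c_1}\le1/(4M)$. Here $c_1$ is a universal constant, large enough that the bound in (4) is at most $M^{-2}$ whenever $d\le\varepsilon$ and $|x-x'|\le2\varepsilon$. Put
$$\sigma=(Z/\varepsilon)^{5/2}+(K/\varepsilon^2)^3\lesssim Z^{5/2}.$$
Call a round *settled* if $\min_kN_k\ge\sigma$. In a settled round, every empirical law is within $\varepsilon$ of the true law, so $a=k^*$.

Consider a settled round in which neither R1 nor R2 applies. Then $\ell\le N_a^{2/3}$, so
$$\frac{\ell+\log K}{N_a}\le KN_a^{-1/3}\le\min\{\varepsilon^2,K\ell^{-1/2}\}.$$
Hence $|x-\theta^*|\le2\varepsilon$, and (4) applies with $x'=\theta^*$. Moreover, $N_k\ge\ell^{3/4}$, so every empirical law is within $Z\ell^{-3/10}$ of the true law. In particular $|x-\theta^*|\lesssim Z\ell^{-1/4}$. For $k\ne k^*$ we obtain
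$$\hat D_k\ge D_k/2,\qquad|\hat D_k-D_k|\lesssim Z\ell^{-1/4},\qquad|\hat\rho_k-\rho_k|\lesssim Z\ell^{-1/4}. \tag{6}$$
Since $\log(N_k+1)\le\sqrt{N_k}$, the inequality $\Lambda_k\le\ell$ implies $N_kD_k/2\le\ell+\sqrt{N_k}$. Together with (6), this gives
$$\Lambda_k\le\ell\quad\Longrightarrow\quad N_k\lesssim\ell,\quad N_kD_k\lesssim\ell,\quad|\Lambda_k-N_kD_k|\lesssim Z\ell^{3/4}. \tag{7}$$
The premise of (7) holds for an arm requested by R3. It also holds for every arm of a cluster picked by R4, because there the $\Lambda_k$ are nonnegative and sum to less than $\ell$.

**Step 3:** At most $\sigma^2+1$ probes have $p<\sigma^2$. Every other unsettled probe is an R1 probe of an arm with $N_k<\sigma$, and there are at most $K(\sigma+1)$ of these. So the number of unsettled probes is $\lesssim Z^5$.

Let $P(t)$ be the number of probes through round $t$. Among the settled ones:

- at most $K(\ell(t)^{3/4}+\sqrt{P(t)}+1)$ come from R1;
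- at most $\ell(t)^{3/2}+1$ come from R2;
- the number from R3 and R4 is $\lesssim\ell(t)$, by (7).

Thus $P(t)\lesssim Z^5+\ell(t)^{3/2}+\sqrt{P(t)}$, which implies
$$P(t)\lesssim Z^5+\ell(t)^{3/2}. \tag{8}$$

Put $L=\ell(T)$. By (8), unsettled probes and R1 probes together cost $\lesssim Z^5+L^{3/4}$. Settled R2 probes play $k^*$ and cost nothing.

A fallback in round $t$ requires $P(t)\ge B(t)$. If $Z^2\le\ell(t)$, then (8) gives $P(t)\le M^{c_2}\ell(t)^{5/2}$ for a universal $c_2$. By (5), $\sum_t\Pr[Z^2>\ell(t)]\lesssim1$. The expected number of fallback rounds is therefore
$$\lesssim1+\#\{t:B(t)\le M^{c_2}\ell(t)^{5/2}\}. \tag{9}$$
This is bounded by a function of $M$, because $B\ge\ell^3$. It is $\lesssim1$ if $B(t)\ge\sqrt t$.

**Step 4:** Only the settled R3 and R4 probes through round $T$ remain. In this step, "probe" refers to these. Choose $\eta\lesssim ZL^{3/4}$ that bounds the last error in (7) in all these rounds.

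For each probed arm $k$, let $y_k$ be the value of $N_kD_k$ at the start of its last probe. Its probes cost at most $\rho_k(y_k-h_k)+1$. If its last probe comes from R3, then (7) gives
$$y_k\le L+\eta\quad(k\in i^*),\qquad y_k\le\beta L+\eta\quad(k\notin i^*). \tag{10}$$
This covers all probed arms of $i^*$, since $a=k^*$.

Fix $i\ne i^*$, and let $S$ be the set of its arms whose last probe comes from R4. Suppose that $S$ is nonempty. Let $s$ be the round of the last R4 probe in cluster $i$, and put $b_k=\max\{h_k,\beta\ell(s)\}$. In round $s$, rule R3 does not apply and R4 does. By (7) and $N_k\ge H_k$, in that round
$$N_kD_k\ge b_k-\eta\quad(k\in i),\qquad\sum_{k\in i}N_kD_k\le\ell(s)+K\eta .$$
For $k\in S$, the value $y_k$ is at most the value of $N_kD_k$ in round $s$. Therefore
$$\sum_{k\in S}(y_k-b_k)\le\ell(s)-\sum_{k\in i}b_k+2K\eta\le r_i(L)+2K\eta. \tag{11}$$

At its last probe, an arm $k\in S$ minimized $\hat\rho$ in its cluster. Applying (6) and (7) in that round gives
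$$(\rho_k-\rho_i^c)\,y_k\lesssim Z\ell^{-1/4}\cdot\ell\le ZL^{3/4}. \tag{12}$$
Finally,
$$\sum_{k\in S}\rho_k(y_k-h_k)\le\sum_{k\in S}\rho_k(b_k-h_k)+\rho_i^c\sum_{k\in S}(y_k-b_k)+\sum_{k\in S}(\rho_k-\rho_i^c)y_k,$$
and $b_k-h_k\le(\beta L-h_k)_+$. By (10)–(12), the cost of these probes exceeds $V_\beta(L)$ by $\lesssim ZL^{3/4}$.

Add the contributions of Steps 1, 3 and 4, and take expectations using (5). The Lipschitz bound gives $V_\beta(L)-V_\beta(\log T)\lesssim(\log T)^{3/4}$, which proves (a). ∎

A positive $\beta$ protects CERT when the clustering is arbitrary.

**Theorem 2 (Adversarial Clustering).** *For every regular instance, tight or not, every history and every $T\ge2$, CERT satisfies*
$$\mathbb ER(T)\le V_\beta(\log T)+c(M)(\log T)^{3/4}+2T^{1-\beta},$$
*with $c(M)$ as in Theorem 1(a).*

*Proof.* Only Step 1 changes. If a suboptimal arm $a$ is certified and $x\le\theta_a$, then R3 and (3) give $W_{k^*}\ge e^{\beta\ell}$. Certified rounds therefore cost at most $\sum_{t\le T}(e^{-\ell(t)}+e^{-\beta\ell(t)})$ in expectation. By Hölder's inequality, this is at most $3/2+(3/2)^\beta T^{1-\beta}$. ∎

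No policy with this much protection has a smaller leading term.

**Theorem 3 (Instance Lower Bound).** *Fix $\beta\in[0,1]$, and let the history counts depend on $T$ in any way. Consider a policy, which may know $T$, such that*

- *$\mathbb ER(T)\le T^{o(1)}$ on every regular strictly tight instance, and*
- *$\mathbb ER(T)\le T^{1-\beta+o(1)}$ on every regular instance.*

*Then $\mathbb ER(T)\ge V_\beta(\log T)-o(\log T)$ on every regular strictly tight instance.*

*Proof.* Fix such an instance $\nu$ and $\varepsilon>0$. For $k\ne k^*$, use Fact 1 to choose $\nu_k'$ with mean above $\theta^*$ and $\mathrm{KL}(\nu_k,\nu_k')\le(1+\varepsilon)D_k$. Mixing $\nu_k'$ with $\nu_k$ does not increase the divergence. We may thus assume that the new means are distinct and less than one.

For a nonempty set $S$ of suboptimal arms, let $\nu^S$ replace $\nu_k$ by $\nu'_k$ for $k\in S$. This instance is regular, and $k^*$ is suboptimal in it. Suppose that its regret is at most $T^{1-\gamma+o(1)}$. Then $Y=n_{k^*}(T)/T$ has mean at most $T^{-\gamma+o(1)}$ under $\nu^S$, and mean $1-o(1)$ under $\nu$. Writing $I_k=(H_k+\mathbb E_\nu n_k(T))D_k$, Fact 2 gives
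$$(1+\varepsilon)\sum_{k\in S}I_k\ge(\gamma-o(1))\log T .$$

We may always take $\gamma=\beta$. If $S$ is a single arm of $i^*$ or an entire suboptimal cluster, then $\nu^S$ is strictly tight and we may take $\gamma=1$. Since $\varepsilon$ is arbitrary, some $L'=(1-o(1))\log T$ satisfies
$$I_k\ge L'\quad(k\in i^*,\,k\ne k^*),\qquad I_k\ge\beta L'\quad(k\notin i^*),\qquad\sum_{k\in i}I_k\ge L'\quad(i\ne i^*).$$

The expected regret equals $\sum_{k\ne k^*}\rho_k(I_k-h_k)$, and $I_k\ge h_k$. Each suboptimal arm of $i^*$ thus contributes at least $\rho_k(L'-h_k)_+$. For $k\in i\ne i^*$, put $b_k=\max\{h_k,\beta L'\}\le I_k$. Cluster $i$ contributes at least
$$\sum_{k\in i}\rho_k(b_k-h_k)+\rho_i^c\sum_{k\in i}(I_k-b_k)\ \ge\ \sum_{k\in i}\rho_k(\beta L'-h_k)_++\rho_i^c\,r_i(L').$$
The total is $V_\beta(L')$. This equals $V_\beta(\log T)-o(\log T)$, because the Lipschitz bound is uniform in the history. ∎

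**Comparing Theorems 1, 2 and 3:** For $\beta=0$, the second hypothesis of Theorem 3 holds automatically. So $V_0$ is the optimal leading term under tight clustering. For $\beta=1$, we have $V_1(L)=\sum_{k\neq k^*}\rho_k(L-h_k)_+$, the known value without clusters. Hence no hedging scheme can gain from the clustering at first order while keeping subpolynomial regret under every clustering. Between these extremes, $V_\beta$ is the exact price of an $O(T^{1-\beta})$ guarantee.

## 5 WBC for Worst-Case Regret

We next construct a fallback policy, WBC (weighted bonuses over clusters). Like HUCBC, it chooses a cluster and then an arm. It ignores the history, so its guarantee holds for every history.

Fix a horizon $T$ and weights $w_i\ge0$ with $\sum_iw_i\le1$. Define
$$\Psi=\sum_i\sqrt{w_iT},\qquad g_i=\sqrt{\frac{w_iT}{m_i}},\qquad A_i=\sqrt{w_iT}+w_i\Psi,\qquad\Phi_i(w)=\sqrt{\frac{m_iT}{w_i}}+\Psi,$$
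with $\Phi_i(w)=\infty$ if $w_i=0$. Call cluster $i$ *active* if $g_i\ge1$.

> **Algorithm 2: WBC$(w,T)$**
>
> In each round, select the active cluster $i$ that maximizes (its total reward $+\,2A_i$) / (its number of plays). Play the arm of that cluster that maximizes (its total reward $+\,g_i$) / (its number of plays).
>
> An unplayed cluster or arm has index $+\infty$, and ties are broken in a fixed order. If no cluster is active, play arbitrarily.

**Theorem 4 (Worst-Case Upper Bound).** *On every tight instance, WBC satisfies $\mathbb ER(T)\le24\,\Phi_{i^*}(w)$.*

**Intuition behind Theorem 4:** Tightness makes the optimal cluster competitive even before its best arm is found. The cluster bonus then secures it a share of the rounds, which it uses to find that arm. Nothing needs to be learned inside the other clusters, so their sizes play no role.

*Proof.* We bound the regret inside $i^*$, and then charge the other clusters against it. If $i^*$ is inactive, then $\Phi_{i^*}(w)>T$ and there is nothing to prove. Otherwise write $w_*,g,A$ for the parameters of $i^*$, and put $Q=\sqrt{m^*T/w_*}$. Then $T/g=Q$ and $m^*g=w_*Q$.

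**Step 1:** Let $S(n)$ be a martingale starting at zero, each of whose increments lies conditionally in an interval of length one. For $b>0$, Hoeffding's lemma shows that $\exp(8bS(n)-8b^2n)$ is a supermartingale. Ville's inequality gives $\Pr[\exists n:S(n)\ge u+bn]\le e^{-8ub}$ for $u>0$. Integrating this tail for $S$ and $-S$ yields, for every $v>0$, the $L^2$ bounds
$$\Big\|\sup_{n\ge0}\Big(S(n)-\frac nv\Big)\Big\|_2\le v,\qquad\Big\|\sup_{n\ge1}\frac{(-S(n)-v)_+}{n}\Big\|_2\le\frac1v. \tag{13}$$

**Step 2:** Extend the inner rule of each active cluster indefinitely on that cluster's reward sequences. Let $G_i(n)$ be the sum of the gaps of its first $n$ plays, and let $S_i^c(n)$ be the sum of their centered rewards. Let $S_k(n)$ be the sum of the first $n$ centered online rewards of arm $k$. For an optimal arm $k^*\in i^*$, put
$$\xi_0=\sup_{n\ge1}\frac{(-S_{k^*}(n)-g)_+}n,\qquad\eta_k=\sup_{n\ge0}\Big(S_k(n)-\frac ng\Big).$$

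The index of $k^*$ is always at least $\theta^*-\xi_0$. If $k\in i^*$ is chosen after $n\ge1$ of its own plays, then
$$n\Delta_k\le g+S_k(n)+n\xi_0\le g+\eta_k+n(\xi_0+1/g).$$
Apply this at the latest play of each arm and sum. For all $n$, we get
$$G_{i^*}(n)\le\Gamma+\zeta n,\qquad\text{where}\quad\Gamma=\sum_{k\in i^*}(1+g+\eta_k),\quad\zeta=\xi_0+1/g. \tag{14}$$
By (13) and $g\ge1$, we have $\|\Gamma\|_2\le3w_*Q$ and $T\,\mathbb E\zeta\le2Q$.

**Step 3:** Put $\xi=\sup_{n\ge1}(-S^c_{i^*}(n)-A)_+/n$, so that $\|\xi\|_2\le1/A$. Suppose that cluster $i\ne i^*$ is chosen after $n\ge1$ of its own plays. Its index is finite, so $i^*$ has been played $n_*\ge1$ times. Comparing the two indices gives
$$\Big[\frac{G_i(n)}n-\frac{G_{i^*}(n_*)}{n_*}\Big]+\frac A{n_*}\ \le\ u:=\xi+\frac{2A_i+S_i^c(n)}n .$$
Tightness makes the bracket nonnegative, so $1/n_*\le u/A$. Using (14), we conclude that
$$\frac{G_i(n)}n\le u+\zeta+\frac\Gamma{n_*}\le\zeta+\Big(1+\frac\Gamma A\Big)u .$$

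Let $\tau_i$ be the number of plays of cluster $i$ through round $T$. Taking $n=\tau_i-1$ gives
$$G_i(\tau_i)\le1+\zeta\tau_i+\Big(1+\frac\Gamma A\Big)\big(\xi\tau_i+2A_i+1+S_i^c(\tau_i)\big). \tag{15}$$
This also holds when $\tau_i\le1$, since then $G_i(\tau_i)\le1$ and $S_i^c(\tau_i)\ge-1$.

Condition on the reward sequences of $i^*$, which determine $\Gamma$. Under this conditioning, $S_i^c(\tau_i)$ is still a sum of $T$ martingale differences, one for each round. Its term in (15) therefore has mean zero.

There are at most $\Psi$ active clusters, and $\sum_iA_i\le2\Psi$. Summing (14) and (15) gives
$$\mathbb ER(T)\le\Psi+\mathbb E\Gamma+T\,\mathbb E\zeta+\mathbb E\Big[\Big(1+\frac\Gamma A\Big)(T\xi+5\Psi)\Big].$$
Now $A^2\ge w_*T$ and $A\ge w_*\Psi$. With the Cauchy–Schwarz inequality, these yield
$$T\,\mathbb E\xi\le Q,\qquad\frac TA\,\mathbb E[\Gamma\xi]\le3Q,\qquad\frac{5\Psi}A\,\mathbb E\Gamma\le15Q.$$
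Hence $\mathbb ER(T)\le24Q+6\Psi$. ∎

Up to a universal factor, varying $w$ gives every achievable worst-case guarantee.

**Theorem 5 (Worst-Case Lower Bound).** *Suppose that there is no history and that all $m_j\ge2$. Fix a policy and a horizon $T$. Let $\bar R_j$ be the supremum of its expected regret over strictly tight Bernoulli instances with optimal cluster $j$. Then there are weights $w_j\geq0$ with $\sum_j w_j\le 1$ such that*
$$\bar R_j\ge\tfrac1{160}\min\{T,\Phi_j(w)\}\qquad\text{for all }j.$$
*If all clusters have size $m$, then $\max_j\bar R_j\ge\frac1{20}\min\{T,\sqrt{CmT}\}$.*

*Proof.* Expected regret is continuous in the Bernoulli means. So $\bar R_j$ also bounds the regret on the tight instances used below.

**Step 1:** Let $v_jT$ be the expected number of plays of cluster $j$ when all means equal $1/2$. Some arm $k\in j$ has at most $v_jT/m_j\le T/2$ expected plays. Raise its mean by
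$$\Delta=\tfrac14\min\Big\{1,\sqrt{m_j/(v_jT)}\Big\}.$$
Since $\mathrm{kl}(\frac12,\frac12+\Delta)\le\frac83\Delta^2$, the right side of Fact 2 is at most $1/6$. The mean of $n_k(T)/T$ in the new instance is thus at most $\frac12+\sqrt{1/12}<\frac45$. Therefore
$$\bar R_j\ge\tfrac1{20}\min\Big\{T,\sqrt{m_jT/v_j}\Big\}\ge\tfrac1{20}\sqrt T. \tag{16}$$
Some $v_j$ is at most $1/C$, which proves the last claim.

**Step 2:** Let $J=\{j:80\bar R_j<T\}$. Put $w_j=m_jT/(80\bar R_j)^2$ for $j\in J$, and $w_j=0$ otherwise. By (16), $w_j\le v_j/16$, so the weights sum to at most one. For $j\in J$, the number $u_j=w_jT$ satisfies $m_j<u_j\le T/16$. By construction,
$$\min\Big\{T,\sqrt{m_jT/w_j}\Big\}\le80\bar R_j\qquad\text{for all }j.$$
It remains to prove that $\Psi\le80\bar R_i$ for every $i$.

**Step 3:** Fix $i$. For $j\in J\setminus\{i\}$, give the arms of cluster $j$ mean $\frac12-\varepsilon_j$, where $\varepsilon_j=1/(15\sqrt{u_j})$. Give all other arms mean $\frac12$. Call this instance $\nu$. It is tight with optimal cluster $i$.

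Fix $j\in J\setminus\{i\}$. Stop at the $\lfloor u_j\rfloor$-th play of cluster $j$ or at round $T$, whichever comes first. Let $\mathcal E$ be the event that cluster $j$ receives fewer than $\lfloor u_j\rfloor$ plays in $T$ rounds. This event is determined at the stopping time.

Under $\nu$, some arm $k\in j$ has at most $u_j/m_j$ expected plays up to that time. Form $\nu'$ by raising its mean to $\frac12+\Delta$ and the other means of cluster $j$ to $\frac12$, where
$$\Delta=\sqrt{m_j}\,\varepsilon_j=\frac{16\bar R_j}{3T}\le\frac1{15}.$$
Then $\nu'$ is tight with optimal cluster $j$. On $\mathcal E$, its regret is at least $\frac{15}{16}T\Delta=5\bar R_j$. So $\Pr_{\nu'}[\mathcal E]\le1/5$.

For the means involved, $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))\le5(p-q)^2$. The right side of Fact 2 is therefore at most
$$5\big(u_j\varepsilon_j^2+4\Delta^2u_j/m_j\big)=1/9.$$
Hence $\Pr_\nu[\mathcal E]\le\frac15+\sqrt{1/18}<\frac12$. Under $\nu$, cluster $j$ thus contributes expected regret at least $\varepsilon_j\lfloor u_j\rfloor/2\ge\sqrt{u_j}/60$.

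Summing over $j$ gives $\sum_{j\ne i}\sqrt{w_jT}\le60\bar R_i$. By (16), $\sqrt{w_iT}\le20\bar R_i$. Together these give $\Psi\le80\bar R_i$. ∎

Step 1 also shows that the remainder in Theorem 1(a) must grow with $K$. With $C$ clusters of size $m$ and $T=K$, it produces an instance whose nonzero gaps equal $1/4$. The regret there is at least $K/20$, whereas $V_0(\log T)\le2(C+m)\log K$.

## 6 Combined Algorithm

Set $w_i=\frac12(1/C+m_i/K)$. Let $\pi$ restart WBC on epochs of lengths $1,2,4,\dots$, and run CERT with this fallback and $B(t)=\ell(t)^3+\sqrt t$. The resulting algorithm needs no knowledge of the horizon, the gaps or the optimal cluster.

**Theorem 6.** *There are universal constants $c,c'$ such that, for every tight instance, every history, every $\beta\in[0,1]$ and every $T\ge2$, the combined algorithm satisfies*
$$\mathbb ER(T)\le c\sqrt{\min\{K,Cm^*\}\,T}.$$
*If the instance is also regular, then*
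$$\mathbb ER(T)\le V_\beta(\log T)+M^{c'}(\log T)^{3/4}.$$

*Proof.* For these weights, $m^*/w_{i^*}\le2\min\{K,Cm^*\}$. The Cauchy–Schwarz inequality gives $\Psi\le\sqrt{CT}$, and $C\le\min\{K,Cm^*\}$. Summing Theorem 4 over the epochs gives $\mathbb ER^\pi(T)=O(\sqrt{\min\{K,Cm^*\}T})$. Since $\sqrt T\le B(T)=O(\sqrt T)$, both claims follow from Theorem 1. ∎

Thus a bound depending only on $C$, $m^*$ and $T$ exists, and Theorem 5 shows that $\sqrt{Cm^*T}$ is its optimal order for $m^*\ge 2$ and $T\ge Cm^*$. Bouneffouf et al. asked the question for HUCBC itself. If the bound is to hold for all histories, a change of algorithm is necessary.

**Proposition 7.** *Suppose that a policy has expected regret at most (1) plus $O(C+m^*)$ for every history and every regular strictly tight instance with rewards in $(0,1)$. Then its worst-case regret over these instances and histories is $\Omega(T)$, already for $K=3$ and $C=m^*=2$.*

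*Proof.* Take the clusters $\{1\}$ and $\{2,3\}$, with rewards in $\{\frac14,\frac34\}$ and $T\geq 4$. Let the probabilities of the larger reward be
$$\nu:\ \Big(\tfrac12+\tfrac1T,\ \tfrac12,\ \tfrac14\Big),\qquad\nu':\ \Big(\tfrac12-\tfrac1T,\ \tfrac12,\ \tfrac34\Big).$$
Both instances are regular and strictly tight. Put $H_1=H_3=0$, and take $H_2$ so large that (1) vanishes for $\nu$. Then $\mathbb E_\nu n_3(T)=O(1)$.

Arm 2 has the same law in both instances, and arm 1 contributes divergence $O(1/T)$. So the right side of Fact 2 is $O(1)$. Take $Y=1-n_3(T)/T$. Since $\mathbb E_\nu Y\to1$, the mean $\mathbb E_{\nu'}Y$ is bounded away from zero. The expected regret under $\nu'$ is at least $T\,\mathbb E_{\nu'}Y/8$. ∎

## 7 Conclusions

Under tight clustering with arbitrary history, the optimal leading term of the regret is $V_0(\log T)$. It can be attained together with worst-case regret $O(\sqrt{\min\{K,Cm^*\}T})$. Requiring regret $T^{1-\beta+o(1)}$ under arbitrary clusterings changes the leading term to exactly $V_\beta(\log T)$.

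Two questions remain open. 1) What is the optimal remainder in Theorem 1(a)? We have not optimized its exponent or its polynomial dependence on $M$, which has high degree. 2) How does the frontier of Theorems 4 and 5 change for a prescribed nonempty history? Our upper bound holds for every history, but the matching lower bound assumes none.
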